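# No low-degree tests for quantum states, even with unentangled proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study verifiers that receive copies of an unknown pure state together with untrusted, mutually unentangled proofs, as in $\mathsf{QMA}(2)$. Known lower bounds for testing low-degree phase states do not cover such verifiers. We prove two limitations on verifiers that act on $s$ registers of $s$ qubits each. First, they are fooled by state designs of order $\mathrm{poly}(s)$ and sufficiently small inverse-polynomial error, even though the proofs may depend arbitrarily on the input. This rules out polynomial-size low-degree tests with auxiliary proofs in the parameter regime used by PCPs. Second, if such a verifier $\varepsilon$-tests a family of states with pairwise infidelity at least $5\varepsilon$, then the family has at most $2^{\mathrm{poly}(s/\varepsilon)}$ members. Thus the "no dense family" conjecture of Alrabiah, Arunachalam, Grewal, and Wright holds even when the tester is given unentangled proofs.

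## 1 Introduction

A verifier rarely has to test a code on its own. In the algebraic proof of the PCP theorem [ALM+98], the prover supplies a function together with its claimed restrictions to all lines, and the low-degree test compares the two. Auxiliary proofs of this kind are a basic tool for making tests cheaper.

In this work, we ask whether they can do the same for quantum states. For a prime $q$ and a degree-$d$ polynomial $p:\mathbb F_q^m\to\mathbb F_q$, the corresponding *degree-$d$ phase state* is
$$|\psi_p\rangle=q^{-m/2}\sum_{x\in\mathbb F_q^m}e^{2\pi i\,p(x)/q}|x\rangle .$$
Alrabiah, Arunachalam, Grewal, and Wright [AAGW26] showed that these states form approximate designs of very high order, so an unassisted tester needs many copies of them. They also conjectured a more general obstruction: no family of $2^{2^n}$ pairwise far states on $\mathrm{poly}(n)$ qubits can be tested with $\mathrm{poly}(n,1/\varepsilon)$ copies.

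Whether a prover helps depends on the type of proof. Raz [Raz05] gave an efficient low-degree test, for a closely related encoding, in which the verifier asks about a random line. A single non-interactive quantum proof, by contrast, can be traded for polynomially many extra copies of the input [Aar06, HLM17, JMSW24]. That simulation fails for two unentangled proofs, and Jeronimo, Magrafta, Slote, and Wu [JMSW24] asked whether these too can be removed. This leads to the following question:

> *Can unentangled proofs make low-degree phase states, or any other dense family of states, testable?*

**Quantum complexity theory.** The motivation of [AAGW26] is the PCP approach to $\mathsf{QMA}(2)=\mathsf{NEXP}$, in which the provers send copies of a state encoding an exponentially long assignment. A $\mathsf{QMA}(2)$ verifier may request polynomially many further unentangled states [HM13], such as a superposition over the table of lines. A lower bound against unassisted testers leaves all such protocols open.

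The direct way to handle unentangled proofs would be to replace them by a larger entangled proof. De Finetti theorems do this at exponential cost [JWX26], and that cost is unavoidable for disentanglers [BGH+26]. A different argument is needed.

### 1.1 Our results

A *verifier of size $s\ge2$* is a two-outcome measurement on at most $s$ registers, each of dimension at most $2^s$. Some registers hold copies of a pure input $\phi$, and the others hold mutually unentangled proofs. There is no bound on running time. We write $\mathrm{val}(\phi)$ for the acceptance probability, maximized over the proofs.

The verifier *$\varepsilon$-tests* a set $\mathcal P$ if $\mathrm{val}\ge2/3$ on $\mathcal P$ and $\mathrm{val}\le1/3$ on every state that is *$\varepsilon$-far*, meaning at infidelity at least $\varepsilon$ from every member of $\mathcal P$. A distribution is a *$\zeta$-approximate $T$-design* if its $T$-th moment is within trace distance $\zeta$ of the Haar moment $\rho^T_{\rm Haar}$.

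**Theorem 1.1 (Designs fool unentangled proofs).** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1)$ and $T\ge(s/\varepsilon)^C$, and let $\mu$ be a $(1/T)$-approximate $T$-design. Every verifier of size $s$ satisfies*
$$\Big|\mathop{\mathbb E}_{\phi\sim\mu}\mathrm{val}(\phi)-\mathop{\mathbb E}_{\phi\sim\mathrm{Haar}}\mathrm{val}(\phi)\Big|\le\varepsilon .$$

The bound is two-sided, so proofs help neither to certify membership in a design nor to refute it.

**Corollary 1.2 (No proof-assisted low-degree tests).** *Fix $0<\varepsilon<1-\pi/4$. Let $q$ be prime, let $m$ be sufficiently large, and let $3\le d<m(q-1)$. Every verifier that $\varepsilon$-tests degree-$d$ phase states has size $\Omega(B^{c})$, where $c>0$ is an absolute constant and*
$$B=\sum_{j\le\lfloor(d-1)/2\rfloor}\binom{\lfloor m/2\rfloor}{j}.$$
*The same holds for verifiers with $\mathrm{val}\ge2/3$ on all $\varepsilon$-far states and $\mathrm{val}\le1/3$ on all degree-$d$ phase states.*

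For the PCP parameters $m=\Theta(n/\log n)$ and $d=\Theta(n^2/\log n)$, the size must be $2^{\Omega(n/\log n)}$.

One might try to avoid Theorem 1.1 by using an encoding that is far from a design. Our second theorem shows that no well-separated encoding works.

**Theorem 1.3 (No dense family, even with proofs).** *There is an absolute constant $C$ such that the following holds. If the states of $\mathcal P$ have pairwise infidelity at least $5\varepsilon$, and a verifier of size $s$ $\varepsilon$-tests $\mathcal P$, then*
$$\ln|\mathcal P|\le(s/\varepsilon)^C .$$

The conjecture of [AAGW26] follows from the special case with $\varepsilon=1/10$ and no proof registers. Moreover, any finite set can be tested with $O(\log|\mathcal P|/\varepsilon^2)$ copies [HLM17]. For well-separated properties, unentangled proofs can therefore be replaced by $\mathrm{poly}(s/\varepsilon)$ copies, which answers the question of [JMSW24] for that class.

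### 1.2 Technical overview

Both proofs rest on a *local* de Finetti inequality (Lemma 2.4). Consider a symmetric state on $b$ copies of the proofs, in which only a $\beta$ fraction of the copies differ from a locally optimal choice. Such a state can beat that choice by only about $\beta^{3/2}+b^{-1/2}$, regardless of dimension. This error is smaller than the second-order effects, of size about $\beta$, that we need to detect. The proof is a finite version of the Bogoliubov approximation from the theory of Bose gases [LNSS15, NNS16].

For Theorem 1.1, we add a little Haar noise to a pseudorandom input. Werner's cloner [Wer98] adds essentially the same noise. An entropy count then shows that copies of the *old* proofs pass a test for the old value with probability that is not too small. If the noise had lowered the value, the local inequality and a Chebyshev polynomial argument in the style of [AKLV13] would make this probability much smaller. Iterating shows that replacing a pseudorandom input by a Haar-random one cannot lower the value. This remains true in the presence of a side input, which lets us derive the reverse inequality.

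For Theorem 1.3, the difficulty is that optimal proofs may form high-dimensional continuous families. We average many accepted inputs to obtain a center $v$, which stays nearly fixed when the proofs move along such a family. We then clone $v$ with a Petz recovery map, which disturbs each register only slightly. The local inequality shows that $v$ itself is disturbed far less. By holding many more copies of $v$ than of the proofs, we conclude that additional copies of $v$ carry almost no entropy, which bounds the number of centers. The use of Petz maps as cloners appears in [ML16, LW16], and our use of the chain rule follows [BCY11].

### 1.3 Future directions

We do not show that unentangled proofs can be removed for *every* property. That would require a version of Theorem 1.1 for two arbitrary ensembles with matching moments. We have not optimized the exponents, and without proofs Corollary 1.2 is polynomially weaker than the bound of [AAGW26]. Finally, our results exclude one family of approaches to $\mathsf{QMA}(2)=\mathsf{NEXP}$, but give no new upper bound on $\mathsf{QMA}(2)$.

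## 2 Preliminaries

We write $\phi=|\phi\rangle\langle\phi|$ and use $\mathrm D$ for trace distance. For pure states, $\mathrm D(\phi,\psi)^2=1-\mathrm{tr}(\phi\psi)$ is the infidelity. We use Lévy's lemma in the following form: a $\Lambda$-Lipschitz function of a Haar-random unit vector in $\mathbb C^N$ deviates from its mean by $t$ with probability at most $2\exp(-\Omega(Nt^2/\Lambda^2))$.

Entropies are in nats, and $S(\cdot\|\cdot)$ denotes relative entropy. Besides strong subadditivity and data processing, we use the following standard facts.

- $I(A:B|C)\le2\ln\dim A$ and $S(\rho)\ge-\ln\mathrm{tr}\rho^2$.
- The entropy or conditional entropy of a mixture of two states exceeds the corresponding average by at most $\ln2$.
- A change of $\zeta$ in trace distance changes $S(A|B)$ by at most $2\zeta\ln\dim A+2\ln2$ [Win16].

We also need rotated Petz maps. Here $\mathrm{Fid}$ is the squared fidelity.

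**Theorem 2.1 ([JRS+18, Theorem 2.1], applied to a partial trace).** *For every state $\rho_{AB}$ there is a random channel $\mathcal R:A\to AB$, defined on the support of $\rho_A$, with the following properties. It always has at most $\dim B$ Kraus operators and satisfies $\mathcal R(\rho_A)=\rho_{AB}$. For every extension $\rho_{ABC}$,*
$$\mathbb E_{\mathcal R}\big[-\ln\mathrm{Fid}(\rho_{ABC},\mathcal R(\rho_{AC}))\big]\le I(B:C|A).$$

### 2.1 Observables and symmetric states

**Definition 2.2.** An *$s$-observable* is a function of pure states $\xi=(\xi_1,\dots,\xi_r)$ of the form
$$F(\xi)=\mathrm{tr}\big[H\,(\xi_{i_1}\otimes\cdots\otimes\xi_{i_\ell})\big].$$
Here $H$ is Hermitian, $r,\ell,\|H\|\le s$, and each variable has dimension at most $2^s$. An *$s$-value function* is the maximum of an $s$-observable over some of its variables.

Both kinds of function are bounded by $s$ in absolute value and are $2s^2$-Lipschitz in each variable. The value of a verifier of size $s$ is an $s$-value function, and we prove our theorems for all value functions.

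A state $\sigma$ on several copies of each variable is *symmetric* if the copies of each variable are supported on their symmetric subspace. Let $\widehat F$ be the average of $H$ over all placements on distinct copies, and set $\langle F\rangle_\sigma=\mathrm{tr}(\sigma\widehat F)$. Symmetric states are linear combinations of products of tensor powers, so $\langle F\rangle_\sigma$ depends only on $F$, and does so linearly.

Suppose there are at least $b$ copies of each variable. Two independent placements overlap with probability at most $s^2/b$. Hence, on exact copies of $\xi$,
$$\widehat F\text{ has mean }F(\xi)\text{ and variance at most }s^4/b. \tag{1}$$

Fix a point $\xi$. A copy of variable $i$ is *excited* if the measurement $\{\xi_i,I-\xi_i\}$ returns its second outcome. We say that $\sigma$ is *$\beta$-close to $\xi$* if any $j\le3$ distinct copies are all excited with probability at most $\beta^j$.

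**Fact 2.3.** *If $\sigma$ is $\beta$-close to $\xi$ and $\mathrm D(\xi_i,\xi_i')^2\le\beta'$ for all $i$, then $\sigma$ is $(2\beta+2\beta')$-close to $\xi'$.*

*Proof.* The triangle inequality gives $I-\xi_i'\preceq2(I-\xi_i)+2\beta'I$. Take tensor products. ∎

The next lemma is our main tool. Its proof is deferred to Section 5.

**Lemma 2.4 (Local de Finetti inequality).** *Let $\xi$ be a local maximum of an $s$-observable $F$. Let $\sigma$ be a symmetric state with at least $b\ge2s$ copies of each variable that is $\beta$-close to $\xi$, where $\beta\le1$. Then*
$$-6s^2\beta\;\le\;\langle F\rangle_\sigma-F(\xi)\;\le\;O(s^6)\,\big(\beta^{3/2}+b^{-1/2}\big).$$

Both applications use a large integer $L$ and the parameters
$$\beta=L^{-4},\qquad\gamma=L^{-5},\qquad b=L^{12},\qquad\text{so that}\qquad\beta^{3/2}=b^{-1/2}=\gamma/L. \tag{2}$$

## 3 Designs fool unentangled proofs

In this section we prove Theorem 1.1. Section 3.1 treats a single noise step. Section 3.2 iterates it and derives the reverse inequality, and Section 3.3 specializes to phase states.

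For $u\in\mathbb C^N$ and $c\in[0,1]$, let $\mathcal N_c(u)$ be the random state $c|u\rangle+\sqrt{1-c^2}\,|g\rangle$, where $g$ is Haar-random in $u^\perp$. Call a random pair $(\phi,u)$ of pure states *$T$-pseudorandom* if
$$\mathrm D\big(\mathbb E[\phi^{\otimes T}\otimes u^{\otimes T}],\ \mathbb E[\phi^{\otimes T}]\otimes\rho_{\rm Haar}^T\big)\le1/T .$$

### 3.1 Pseudorandomness implies stability under noise

Throughout this subsection, $f(\phi,u)=\max_\xi F(\phi,u,\xi)$ is an $s$-value function and $\eta\in(0,1)$. The symbols $O^*$ and $\Omega^*$ hide factors that are polynomial in $s/\eta$ and independent of $L$. We take $L$ to be a sufficiently large polynomial in $s/\eta$, use the parameters (2), and set
$$A=L^{21},\qquad u'=\mathcal N_{\sqrt{1-\gamma}}(u).$$
We assume $N\ge L^{44}$, and write $d_a$ for the dimension of the symmetric subspace of $(\mathbb C^N)^{\otimes a}$.

**Proposition 3.1.** *If $(\phi,u)$ is $L^{22}$-pseudorandom, then $\mathbb Ef(\phi,u')\ge\mathbb Ef(\phi,u)-3\eta\gamma$.*

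We prove this by comparing a lower bound and an upper bound on one acceptance probability.

**Lemma 3.2.** *Let $u$ be a random pure state, and let $w$ be a jointly distributed state on a register $W$. Put $\rho_a=\mathbb E[u^{\otimes a}\otimes w]$ and*
$$\Delta_a=\ln d_a-S(\rho_a)+S(\rho_0).$$
*For some $a\in[A/4,A]$, every test that accepts $\rho_a$ with probability at least $1/2$ accepts $\mathbb E[u'^{\otimes a}\otimes w]$ with probability at least $e^{-2\gamma\Delta_A}/(4A+4)$.*

*Proof.* Starting from $a=A$, repeatedly replace $a$ by $a-M$, where $M=\lfloor(a+1)\gamma\rfloor$. During the first $1/\gamma$ steps we have $a\ge A/4$. Every $\Delta_a$ is nonnegative, so one of these steps satisfies $\Delta_a-\Delta_{a-M}\le\gamma\Delta_A$. Fix this step.

Let $\Pi$ project onto the symmetric subspace of $a$ copies. Werner's cloner maps $\rho_{a-M}$ to the state
$$\omega=\frac{d_{a-M}}{d_a}\,\Pi(\rho_{a-M}\otimes I)\Pi .$$
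We have $S(\rho_a\|\rho_{a-M}\otimes I)=S(\rho_{a-M})-S(\rho_a)$, and $\rho_a$ is supported on $\Pi$. Data processing under the measurement $\{\Pi,I-\Pi\}$ therefore gives
$$S(\rho_a\|\omega)\le\Delta_a-\Delta_{a-M}\le\gamma\Delta_A .$$
If the test accepts $\omega$ with probability $p$, data processing also gives $S(\rho_a\|\omega)\ge\frac12\ln(1/p)-\ln2$. Hence $p\ge e^{-2\gamma\Delta_A}/4$.

It remains to show that $\omega\preceq(a+1)\,\mathbb E[u'^{\otimes a}\otimes w]$. Fix $u$, and let $\sigma_j$ be maximally mixed on the symmetric vectors with exactly $j$ excited copies. By invariance under the stabilizer of $u$,
$$\mathbb E[u'^{\otimes a}]=\sum_jp_j\sigma_j,\qquad p_j=\binom aj\gamma^j(1-\gamma)^{a-j}.$$
The cloner maps $u^{\otimes(a-M)}$ to $\sum_{j\le M}p'_j\sigma_j$, where $p_j'\propto\binom{a-j}{a-M}\binom{N-2+j}{j}$. For $1\le j\le M$,
$$\frac{p'_{j-1}}{p'_j}\le\frac{aj}{N-1}\le\frac ja\le\frac{p_{j-1}}{p_j}.$$
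Thus $p'_j/p_j\le p'_M/p_M\le a+1$, because $M$ is a mode of the binomial distribution. ∎

**Lemma 3.3.** *Fix states $\phi,u',\xi$ and a real number $\tau$ such that*
$$f(\phi,u')\le\tau-0.8\,\eta\gamma\qquad\text{and}\qquad F(\phi,u',\xi)\ge\tau-3s^2\gamma. \tag{3}$$
*Let $a\ge A/4$. Measuring $\widehat F$ on $|\Omega\rangle=|\phi\rangle^{\otimes A}|u'\rangle^{\otimes a}|\xi\rangle^{\otimes b}$ gives an outcome of at least $\tau-\eta\gamma/4$ with probability at most $\exp(-\Omega^*(L^{7.5}))$.*

*Proof.* Let $\mathcal L$ be the space of symmetric vectors with at most $\beta b=L^8$ excited copies in total, relative to $(\phi,u',\xi)$. We first locate the spectrum of the compression $\widehat F_{\mathcal L}$ of $\widehat F$ to $\mathcal L$.

Set $\kappa=\eta/(10L)$, and let $\xi^*$ be a global maximum of the $2s$-observable
$$G(\xi')=F(\phi,u',\xi')-\kappa\sum_i\mathrm D(\xi_i',\xi_i)^2 .$$
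By (3),
$$\tau-3s^2\gamma\le G(\xi^*)\le\tau-0.8\,\eta\gamma-\kappa\sum_i\mathrm D(\xi_i^*,\xi_i)^2 .$$
In particular, $\sum_i\mathrm D(\xi^*_i,\xi_i)^2=O^*(\beta)$.

Take a unit vector in $\mathcal L$, and let $\sigma$ be its marginal on the proof copies. Given the number of excited copies of each variable, their positions are uniformly random. So $\sigma$ is $\beta$-close to $\xi$, and by Fact 2.3 it is $O^*(\beta)$-close to $\xi^*$. Lemma 2.4 gives
$$\tau-O^*(\beta)\le\langle G\rangle_\sigma\le\tau-0.8\,\eta\gamma+O^*(\gamma/L).$$

The penalty term in $G$ has expectation between $0$ and $\kappa\beta=0.1\,\eta\gamma$. Each input copy is excited with probability at most $4L^{-13}$, so replacing the input copies in one placement of $H$ by exact ones changes its expectation by $O^*(L^{-6.5})$. For large $L$, the spectrum of $\widehat F_{\mathcal L}$ therefore lies in
$$[\tau-\Lambda,\ \tau-\eta\gamma/2],\qquad\text{where }\beta\le\Lambda=O^*(\beta).$$

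Let $P$ be the Chebyshev polynomial of degree $j=\lfloor L^8/s\rfloor$, rescaled to this interval. Then $|P|\le1$ on the interval, while
$$P\ge\tfrac12\big(1+\sqrt{\eta\gamma/\Lambda}\big)^j=\exp(\Omega^*(L^{7.5}))\qquad\text{on }[\tau-\eta\gamma/4,\infty).$$
The operator $\widehat F$ preserves symmetry and excites at most $s$ further copies. Hence $P(\widehat F)|\Omega\rangle=P(\widehat F_{\mathcal L})|\Omega\rangle$, which has norm at most $1$. Markov's inequality for $P(\widehat F)^2$ completes the proof. ∎

*Proof of Proposition 3.1.* Call a pair $(\phi,u)$ *bad* if $\mathbb E_{u'}f(\phi,u')\le f(\phi,u)-\eta\gamma$. Since $|f|\le s$, it suffices to show that bad pairs have probability at most $\eta\gamma/s$.

Suppose otherwise. Then for some $\tau$, the event $\mathcal E$ that the pair is bad and $f(\phi,u)\in[\tau,\tau+\eta\gamma/10]$ has probability $\Omega^*(\gamma^2)$. Condition on $\mathcal E$, and let $\xi$ be a measurable choice of optimal proofs. We apply Lemma 3.2 with $w=\phi^{\otimes A}\otimes\xi^{\otimes b}$.

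We first bound $\Delta_A$. Before conditioning, pseudorandomness and continuity of conditional entropy give
$$\ln d_A-S(u^{\otimes A}\mid\phi^{\otimes A})=O(1),$$
where the entropy is that of the averaged state. This quantity is nonnegative for every ensemble. By the mixing bound, it is $O(1/\Pr[\mathcal E])=O^*(L^{10})$ after conditioning on $\mathcal E$. Adding the proof copies to the conditioning system increases it by at most $2bs^2$. Hence $\gamma\Delta_A=O^*(L^7)$.

Consider the test that measures $\widehat F$ and accepts outcomes of at least $\tau-\eta\gamma/4$. By (1) and Chebyshev's inequality, it accepts $\rho_a$ with probability $1-O^*(L^{-2})$. By Lemma 3.2, it accepts the noisy state with probability at least $\exp(-O^*(L^7))$.

For the upper bound, fix a pair in $\mathcal E$. The state $\mathbb E[u'^{\otimes t}]$ is within trace distance $t\gamma$ of $u^{\otimes t}$, so $\mathbb E_{u'}F(\phi,u',\xi)\ge\tau-2s^2\gamma$. Also $\mathbb E_{u'}f(\phi,u')\le\tau-0.9\,\eta\gamma$. By Lévy's lemma, (3) fails with probability at most $\exp(-\Omega^*(N\gamma^2))$.

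Lemma 3.3 now bounds the same acceptance probability by $\exp(-\Omega^*(L^{7.5}))$. For large $L$ this is a contradiction. ∎

### 3.2 Indistinguishability from stability

We need two facts about the noise. The first says that it composes as expected.

**Fact 3.4.** *For fixed $u$, the states $\mathcal N_{c'}(\mathcal N_c(u))$ and $\mathcal N_{cc'}(u)$ can be coupled at expected distance $O(N^{-1/4})$. The same holds for $\mathcal N_0(u)$ and a Haar-random state.*

*Proof.* The law of the first state is invariant under the stabilizer of $u$, so it equals the law of $\mathcal N_{\tilde c}(u)$ for a random $\tilde c$. Computing the overlap with $u$ gives $\mathbb E|\tilde c-cc'|\le(N-1)^{-1/2}$. Using the same vector $g$ in both states gives distance at most $\sqrt{2|\tilde c-cc'|}$. For a Haar-random state, the same argument applies with $\mathbb E\tilde c^2=1/N$. ∎

The second says that the noise preserves pseudorandomness.

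**Lemma 3.5.** *Let $T\ge2$ and $N\ge100T^2$, and let $(\phi,u)$ be $100T$-pseudorandom. Let $g$ be Haar-random in $u^\perp$, and put*
$$|y\rangle=\cos\theta|u\rangle+\sin\theta|g\rangle,\qquad|z\rangle=-\sin\theta|u\rangle+\cos\theta|g\rangle .$$
*Then $(\phi,y)$ and $(y,z)$ are both $T$-pseudorandom.*

*Proof.* We compare with the ideal case in which $u$ is Haar-random and independent of $\phi$. The $t$-th Haar moments of $u^\perp$ and of $\mathbb C^N$ are at distance at most $t/N$. So $\mathbb E[\phi^{\otimes T}\otimes u^{\otimes4T}\otimes g^{\otimes4T}]$ is within $0.09/T$ of its ideal counterpart.

From these copies, a fixed channel prepares $4T$ copies of $(|0\rangle|u\rangle+e^{i\alpha}|1\rangle|g\rangle)/\sqrt2$, with a common uniformly random phase $\alpha$. It samples a binomial weight, prepares the uniform superposition of flag strings of that weight, and routes copies of $u$ and $g$ according to the flags. The phase can be absorbed into $g$.

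Measuring each flag in the basis rotated by $\theta$ leaves $y$ or $z$, each with probability $1/2$. We obtain $T$ copies of both with a probability that is independent of the states and at least $1/2$. Hence $\mathbb E[\phi^{\otimes T}\otimes y^{\otimes T}\otimes z^{\otimes T}]$ is within $0.18/T$ of its ideal counterpart. That counterpart is within $T/N\le0.01/T$ of $\mathbb E[\phi^{\otimes T}]\otimes\rho^T_{\rm Haar}\otimes\rho^T_{\rm Haar}$. Both claims follow by taking marginals. ∎

**Proposition 3.6.** *For all $s\ge2$ and $\varepsilon\in(0,1)$ there is $T=\mathrm{poly}(s/\varepsilon)$ with the following property. If $f$ is an $s$-value function, $(\phi,u)$ is $T$-pseudorandom, and $N\ge T^2$, then*
$$\mathbb Ef(\phi,u)\le\mathbb Ef(\phi,h)+\varepsilon ,$$
*where $h$ is Haar-random and independent of $\phi$.*

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon/\ln(s/\varepsilon)$. Take $L$ as in Section 3.1, and set $T=100L^{22}$. Write $\Psi(c)=\mathbb Ef(\phi,\mathcal N_c(u))$.

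By Lemma 3.5, Proposition 3.1 applies to $(\phi,\mathcal N_c(u))$ for every $c$. Together with Fact 3.4, it gives
$$\Psi\big(c\sqrt{1-\gamma}\big)\ge\Psi(c)-4\eta\gamma .$$
Starting from $c=1$, we reach $c\le\varepsilon/(8s^2)$ after $O(\gamma^{-1}\ln(s/\varepsilon))$ steps, with total loss at most $\varepsilon/2$. By Lipschitz continuity and Fact 3.4, $\Psi(c)$ is then within $\varepsilon/2$ of $\mathbb Ef(\phi,h)$. ∎

*Proof of Theorem 1.1.* Write $\mathrm{val}(u)=f(u)=\max_\xi F(u,\xi)$. Let $\eta$ be a small constant multiple of $\varepsilon/\ln(s/\varepsilon)$, and let $T_0$ be a sufficiently large polynomial in $s/\varepsilon$.

Suppose first that $N<100T_0^2$. Pure-state tomography on $T$ copies returns an estimate with expected infidelity at most $N/T$ [Har13]. Evaluating $f$ on the estimate shows that the two means differ by $O(s^2\sqrt{N/T})$, which is at most $\varepsilon$ for large $C$.

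From now on, assume $N\ge100T_0^2$ and $T\ge100T_0$. Proposition 3.6 with a constant side input gives $\mathbb E_\mu f\le\mathbb E_{\rm Haar}f+\varepsilon$.

For the reverse inequality, let $\Psi(c)=\mathbb E_{u\sim\mu}f(\mathcal N_c(u))$. We claim that
$$\Psi(c)\le\Psi\Big(\frac{1+c}2\Big)+O(\eta)\qquad\text{for all }c\in[0,1]. \tag{4}$$
Write $c=\cos2\theta$ with $\theta\in[0,\pi/4]$, and form $y,z$ from $u\sim\mu$ as in Lemma 3.5. With $\lambda=(4s^2)^4/\eta^3$, define
$$f'(y,z)=\max_\chi\Big\{f(\chi)-\lambda\big(\mathrm{tr}(\chi y)-\cos^2\theta\big)^2-\lambda\big(\mathrm{tr}(\chi z)-\sin^2\theta\big)^2\Big\}.$$
Overlaps are expectations of swaps, so $f'$ is a $\mathrm{poly}(s/\eta)$-value function. The choice
$$|\chi\rangle=\cos\theta|y\rangle+\sin\theta|z\rangle=\cos2\theta|u\rangle+\sin2\theta|g\rangle$$
incurs no penalty. Lemma 3.5, Proposition 3.6, and Fact 3.4 therefore give
$$\Psi(c)\le\mathbb Ef'(y,z)\le\mathbb Ef'(y,h)+2\eta ,$$
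where $h$ is a fresh Haar-random vector in $y^\perp$.

To bound $f'(y,h)$, suppose that the larger of the two overlap errors of $\chi$ is $t$. Then $\chi$ is within distance $2\sqrt t$ of $|\chi_\alpha\rangle=\cos\theta|y\rangle+e^{i\alpha}\sin\theta|h\rangle$ for some $\alpha$. Our choice of $\lambda$ ensures $4s^2\sqrt t-\lambda t^2\le\eta$, so
$$f'(y,h)\le\max_\alpha f(\chi_\alpha)+\eta .$$

Given $y$, each $\chi_\alpha$ has the law of $\mathcal N_{\cos\theta}(y)$. Apply Lévy's lemma on a net of $O(s^2/\eta)$ phases, and then Fact 3.4. This yields $\mathbb E\max_\alpha f(\chi_\alpha)\le\Psi(\cos^2\theta)+O(\eta)$. Since $\cos^2\theta=(1+c)/2$, we obtain (4).

Finally, apply (4) repeatedly, starting from $c=0$. After $O(\ln(s/\varepsilon))$ steps we have $|\Psi(c)-\Psi(1)|\le2s^2\sqrt{2(1-c)}\le\varepsilon/2$. The result follows because $\Psi(1)=\mathbb E_\mu f$ and $\Psi(0)\ge\mathbb E_{\rm Haar}f-\eta$. ∎

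### 3.3 Application to degree-$d$ phase states

*Proof of Corollary 1.2.* We use two results from [AAGW26, Sections 3.2 and 3.3].

- For every $T\le B$, uniformly random degree-$d$ phase states form a $\zeta$-approximate $T$-design with $\zeta\le\sqrt{2Tq^{-m/2}}+T^2q^{-m}$.
- For fixed $\varepsilon<1-\pi/4$, a Haar-random state is $\varepsilon$-far from all phase states with probability $1-o(1)$.

Take $T=\lfloor B^{1/3}/2\rfloor$. Since $8T^3\le B\le q^{m/2}$, we have $\zeta\le1/T$. For either kind of verifier, the two means in Theorem 1.1 differ by at least $1/3-o(1)>1/4$. Hence $T<(4s)^C$. ∎

## 4 Counting testable states

In this section we prove a stronger form of Theorem 1.3, which requires soundness only on a sphere around each state.

**Theorem 4.1.** *Let $f(\phi)=\max_\psi F(\phi,\psi)$ be an $s$-value function, and let $1/s\le\varepsilon\le1/5$. Let $\mathcal P$ be a set of states with pairwise infidelity at least $5\varepsilon$. Suppose that*
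$$f(x)\ge f(\phi)+1/s\qquad\text{whenever }x\in\mathcal P\text{ and }\mathrm D(x,\phi)^2=\varepsilon .$$
*Then $\ln|\mathcal P|\le s^{O(1)}$.*

To deduce Theorem 1.3, note that a state at infidelity exactly $\varepsilon$ from one member of $\mathcal P$ is $\varepsilon$-far from all of them, by the triangle inequality. If $|\mathcal P|\ge2$, then $\varepsilon\le1/5$, and Theorem 4.1 applies with $s$ replaced by $\lceil s/\varepsilon\rceil$.

### 4.1 Averaging yields a stable center

Let $k$ be an integer to be chosen later, and set $\lambda=1/(4s)$. We introduce a variable $v$ and $k$ input–proof pairs $(\phi_j,\psi_j)$. With $\bar\phi=\frac1k\sum_j\phi_j$, define
$$J=\frac1k\sum_{j=1}^kF(\phi_j,\psi_j)+\lambda\Big(\tfrac12\,\mathrm{tr}(v\bar\phi)-\mathrm{tr}(\bar\phi^2)\Big).$$
This is a $\mathrm{poly}(sk)$-observable, and each of its variables has dimension at most $2^s$.

For $x\in\mathcal P$, let $\xi_x$ maximize $J$ subject to $\mathrm D(\phi_j,x)^2\le\varepsilon$ for all $j$. Denote its components by $v_x$, $\phi_{x,j}$, and $\psi_{x,j}$.

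**Lemma 4.2.** *For distinct $x,x'\in\mathcal P$ we have $\mathrm D(v_x,v_{x'})^2\ge\varepsilon/20$. Moreover, $\xi_x$ is an unconstrained local maximum of*
$$J+\frac\lambda{20}\,\mathrm D(v,v_x)^2-\frac\lambda{k^2}\sum_j\mathrm D(\phi_j,\phi_{x,j})^2 . \tag{5}$$

*Proof.* We drop the subscript $x$. No $\phi_j$ lies on the boundary of its constraint. Otherwise, replacing that pair by $x$ and its optimal proofs would gain at least $1/(sk)$ in the first term of $J$ and lose at most $3\lambda/k$ in the second.

The state $v$ is a top eigenvector of $\bar\phi$, and its eigenvalue satisfies $p\ge1-\varepsilon\ge4/5$. With $t=\mathrm D(v,x)^2$, we have
$$1-\varepsilon\le\mathrm{tr}(x\bar\phi)\le p(1-t)+(1-p)t .$$
The right side is at most $1/2$ if $t\ge1/2$, and at most $1-t$ otherwise. Hence $t\le\varepsilon$. Distinct centers are therefore at infidelity at least $(\sqrt5-2)^2\varepsilon\ge\varepsilon/20$.

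Now consider any other feasible point, marked with primes. Let $\Delta_j=\phi_j'-\phi_j$ and $\Delta=\frac1k\sum_j\Delta_j$, and put
$$\ell=\frac1k\sum_j\big(F(\phi_j',\psi_j')-F(\phi_j,\psi_j)\big)+\lambda\Big(\tfrac12\mathrm{tr}(v\Delta)-2\,\mathrm{tr}(\bar\phi\Delta)\Big).$$
Keep $v$ fixed, and switch each pair to its primed version independently with probability $1/2$. This cannot increase $J$, so taking expectations gives
$$\frac\ell2-\frac\lambda4\|\Delta\|_2^2-\frac\lambda{4k^2}\sum_j\|\Delta_j\|_2^2\le0 . \tag{6}$$

On the other hand, moving all the variables gives
$$J'-J=\ell-\lambda\|\Delta\|_2^2+\tfrac\lambda2\,\mathrm{tr}\big((v'-v)\bar\phi\big)+\tfrac\lambda2\,\mathrm{tr}\big((v'-v)\Delta\big).$$
The spectral gap of $\bar\phi$ and the Cauchy–Schwarz inequality give, respectively,
$$\mathrm{tr}\big((v'-v)\bar\phi\big)\le-\tfrac35\mathrm D(v,v')^2,\qquad\mathrm{tr}\big((v'-v)\Delta\big)\le\|\Delta\|_2^2+\tfrac12\mathrm D(v,v')^2 .$$
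Combining these with (6) and $\|\Delta_j\|_2^2=2\,\mathrm D(\phi_j,\phi_j')^2$, we obtain
$$J'-J\le-\frac\lambda{20}\,\mathrm D(v,v')^2+\frac\lambda{k^2}\sum_j\mathrm D(\phi_j,\phi_j')^2 .$$
The feasible set contains a neighborhood of $\xi_x$, so the lemma follows. ∎

### 4.2 Stability implies low entropy

In this subsection, $O^*$ hides factors that are polynomial in $sk$ and independent of $L$. We take $L$ to be a sufficiently large polynomial in $sk$, use the parameters (2), and set $A=L^{18}$ and $M=\gamma A=L^{13}$.

Choose $\tau$ and $X\subseteq\mathcal P$ so that $J(\xi_x)\in[\tau,\tau+b^{-1/2}]$ for all $x\in X$ and $|\mathcal P|\le O(s\sqrt b)\,|X|$. Let $w_x$ be the tensor product of all components of $\xi_x$ other than $v_x$. For $x$ uniform in $X$, define
$$\rho_a=\mathbb E_x\big[v_x^{\otimes a}\otimes w_x^{\otimes b}\big].$$

**Lemma 4.3.** *For some $a\in[A,2A-M]$,*
$$\frac{S(\rho_{a+M})-S(\rho_a)}M\le\frac{400\,s\,(s+6\ln L)}k+O^*(1/L).$$

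*Proof.* We proceed in four steps.

*Step 1: a gentle cloner.* Choose $a$ uniformly from $\{A,A+M,\dots,2A-M\}$. Let $\mathcal R$ be the channel of Theorem 2.1 that maps $\rho_a$ to $\rho_{a+M}$, and put $\sigma_x=\mathcal R(v_x^{\otimes a}\otimes w_x^{\otimes b})$. Since $\mathbb E_x\sigma_x=\rho_{a+M}$, every $\sigma_x$ is symmetric. Let $p_i$ be the probability, averaged over $x$, that a given copy of variable $i$ in $\sigma_x$ is excited relative to $\xi_x$.

Let the reference system $C$ hold one further copy of variable $i$. The true extension always passes a swap test between $C$ and another copy of that variable. The recovered state fails this test with probability $p_i/2$. Thus $p_i/2\le-\ln\mathrm{Fid}$.

By the chain rule, the conditional mutual informations for the $1/\gamma$ choices of $a$ sum to at most $2s$. Theorem 2.1 gives $\mathbb E_{a,\mathcal R}\,p_i\le4s\gamma$ for every $i$. We may therefore fix $a$ and $\mathcal R$ such that
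$$\frac1k\sum_{j=1}^kp_{\phi_j}\le8s\gamma\qquad\text{and}\qquad\sum_ip_i=O^*(\gamma). \tag{7}$$
Data processing for the Holevo information about $x$ gives
$$S(\rho_{a+M})-S(\rho_a)\le\mathbb E_xS(\sigma_x). \tag{8}$$

*Step 2: localization.* Measure $1/\beta$ copies of each variable of $\sigma_x$, and declare success if none is excited. Let $\delta_x$ be the failure probability, and let $\sigma_x'$ be the state of the remaining copies upon success. By (7), $\mathbb E_x\delta_x=O^*(\gamma/\beta)=O^*(1/L)$.

Consider the event that we succeed and $j$ specified other copies are excited. Permuting copies of the same variable produces at least $\beta^{-j}/j!$ disjoint events of equal probability. The event therefore has probability at most $j!\,\beta^j$. It follows that $\sigma_x'$ is $3\beta$-close to $\xi_x$ whenever $\delta_x\le1/2$. Define the weight
$$\omega_x=(1-\delta_x)\,\mathbf 1\{\delta_x\le1/2\}.$$

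*Step 3: the center barely moves.* Let $\widehat J$ act on the unmeasured copies. By (1),
$$\mathbb E_x\,\mathrm{tr}\big[\sigma_x(\widehat J-\tau)^2\big]=\mathrm{tr}\big[\rho_{a+M}(\widehat J-\tau)^2\big]=O^*(1/b).$$
This operator commutes with the measurement in Step 2, so
$$\mathbb E_x\big[\omega_x\,|\langle J\rangle_{\sigma_x'}-J(\xi_x)|\big]=O^*(b^{-1/2}).$$

Let $e_x$ and $e_{x,j}$ be the probabilities that a copy of $v$, respectively of $\phi_j$, is excited in $\sigma_x'$. When $\omega_x>0$, Lemma 2.4 applied to (5) gives
$$\frac\lambda{20}\,e_x\le\frac\lambda{k^2}\sum_je_{x,j}+J(\xi_x)-\langle J\rangle_{\sigma'_x}+O^*(\gamma/L).$$
Multiply by $\omega_x$ and average over $x$. Since $\mathbb E_x[\omega_xe_{x,j}]\le p_{\phi_j}$, the first bound in (7) yields
$$\mathbb E_x[\omega_xe_x]\le\frac{160\,s\gamma}k+O^*(\gamma/L)\le\frac{200\,s\gamma}k . \tag{9}$$

*Step 4: the entropy of the output.* The channel has at most $2^{sM}$ Kraus operators, so $\sigma_x$ has a purifying register $E$ with $\ln\dim E\le sM$. Upon success in Step 2, $E$ purifies $\sigma_x'$. Split the state of $E$ according to success or failure, and use the trivial bound $sM$ when $\delta_x>1/2$. This gives
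$$S(\sigma_x)\le\ln2+2\delta_x\,sM+\omega_xS(\sigma'_x).$$

One copy of $v$ in $\sigma_x'$ has entropy at most
$$h(e_x)+se_x\le(s+6\ln L)\,e_x+2L^{-6},$$
where $h$ is the binary entropy. There are at most $2A$ such copies. All other registers together contribute at most $O^*(b)=O^*(M/L)$. By subadditivity and (9),
$$\mathbb E_xS(\sigma_x)\le2A\,(s+6\ln L)\,\frac{200\,s\gamma}k+O^*(M/L).$$
Since $A\gamma=M$, the lemma follows from (8). ∎

*Proof of Theorem 4.1.* We have $\ln L=O(\ln(sk))$. Taking $k$ to be a sufficiently large power of $s$ therefore makes the bound in Lemma 4.3 at most $\varepsilon/40$.

By strong subadditivity and symmetry, $S(\rho_a)$ is concave in $a$. Hence, for every $T\ge2A$,
$$S(\rho_T)\le Z+T\varepsilon/40,\qquad\text{where }Z=2As+O^*(b)=s^{O(1)}.$$
On the other hand, the centers are separated by Lemma 4.2, so
$$e^{-S(\rho_T)}\le\mathrm{tr}\rho_T^2\le\frac1{|X|}+e^{-T\varepsilon/20}.$$
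Take $T=\lceil40(Z+1)/\varepsilon\rceil$. The last term is then at most half of $e^{-Z-T\varepsilon/40}$. Thus $\ln|X|=O(Z)$, and so $\ln|\mathcal P|\le s^{O(1)}$. ∎

## 5 Symmetric states near a local maximum

It remains to prove the local de Finetti inequality. We reduce $H$ to a quadratic expression and then compare that expression with the Hessian of $F$.

*Proof of Lemma 2.4.* Keep exactly $b$ copies of each variable. Average $H$ over permutations of registers that hold the same variable, and subtract $F(\xi)I$. Now $F(\xi)=0$ and $\|H\|\le2s$.

Let $\Pi_j$ project onto the vectors in which exactly $j$ of the registers of $H$ are excited. Then $\Pi_0H\Pi_0=0$. The first derivatives of $F$ vanish at $\xi$ in every complex direction, so the symmetry of $H$ gives $\Pi_0H\Pi_1=0$. Also, $\langle\Pi_{\ge j}\rangle\le(s\beta)^j$ for $j\le3$, where brackets denote expectations in $\sigma$.

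By Cauchy–Schwarz,
$$|\langle H\rangle|\le\|H\|\big(2\langle\Pi_{\ge2}\rangle^{1/2}+\langle\Pi_{\ge1}\rangle\big)\le6s^2\beta ,$$
which proves the lower bound. The same estimate on the higher blocks gives
$$\langle H\rangle=\langle\Pi_1H\Pi_1\rangle+2\,\mathrm{Re}\langle\Pi_0H\Pi_2\rangle+O(s^3\beta^{3/2}).$$

*Reduction to a quadratic form.* Choose an orthonormal basis of each $\xi_i^\perp$, and let $\{e_\alpha\}$ be the resulting basis of $\bigoplus_i\xi_i^\perp$. For a copy $p$ of variable $i$ and $e_\alpha\in\xi_i^\perp$, let $K_{p\alpha}=|\xi_i\rangle\langle e_\alpha|$ act on that copy. Then
$$\Pi_1H\Pi_1=\sum_{p,p'}\sum_{\alpha,\alpha'}c^{pp'}_{\alpha\alpha'}K_{p\alpha}^\dagger\Pi_0K_{p'\alpha'},\qquad\Pi_0H\Pi_2=\sum_{p<p'}\sum_{\alpha,\alpha'}\tilde c^{\,pp'}_{\alpha\alpha'}\Pi_0K_{p\alpha}K_{p'\alpha'}.$$
Each matrix $c^{pp'}$ is a block of $H$, so its operator norm is at most $2s$. Each $\tilde c^{\,pp'}$ is part of a single row of $H$, so its Hilbert–Schmidt norm is at most $2s$.

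We make two changes to the term for each pair $(p,p')$. First, delete $\Pi_0$. The difference is supported on the event that some further register is excited, so by Cauchy–Schwarz its expectation is $O(s^2\beta^2)$.

Second, replace each $K_{p\alpha}$ by its average $a_\alpha$ over all $b$ copies of the same variable. If $p$ and $p'$ hold different variables, symmetry shows that the expectation is unchanged. If they hold the same variable, there are two cases.

- A term of type $KK$ has its expectation multiplied by $1-1/b$, because $K_{p\alpha}K_{p\alpha'}=0$.
- For a term of type $K^\dagger K$, we use the identity $K_{p\alpha}^\dagger K_{p'\alpha'}\,\mathrm{SWAP}_{pp'}=K_{p\alpha}^\dagger K_{p\alpha'}\otimes(\xi_i)_{p'}$ for $p\ne p'$. The swap acts trivially on $\sigma$. So the versions of the term with $p=p'$ and with $p\ne p'$ differ in expectation by at most $2s\beta^2$.

Altogether,
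$$\langle H\rangle=-\sum_{\alpha,\alpha'}P_{\alpha\alpha'}\langle a_\alpha^\dagger a_{\alpha'}\rangle+\mathrm{Re}\sum_{\alpha,\alpha'}Q_{\alpha\alpha'}\langle a_\alpha a_{\alpha'}\rangle+O(s^4)\big(\beta^{3/2}+b^{-1}\big). \tag{10}$$
Here $P=-\sum c^{pp'}$ is Hermitian. The operators $a_\alpha$ commute, so we may take $Q$ to be the symmetric part of $2\sum\tilde c^{\,pp'}$. In particular, $\|Q\|_2\le2s^3$.

*Comparison with the Hessian.* Perturb the vectors $|\xi_i\rangle$ by $\delta\in\bigoplus_i\xi_i^\perp$ and normalize. The same block expansion gives
$$F=-\delta^\dagger P\delta+\mathrm{Re}(\delta^{\mathsf T}Q\delta)+O(\|\delta\|^3).$$
Since $\xi$ is a local maximum and the phase of $\delta$ is arbitrary, $|\delta^{\mathsf T}Q\delta|\le\delta^\dagger P\delta$ for all $\delta$.

Put $P'=P+b^{-1/2}I$, which is positive definite. Apply the Takagi factorization to the symmetric matrix $(P'^{-1/2})^{\mathsf T}QP'^{-1/2}$. It gives an orthonormal basis $\{o_r\}$ and numbers $t_r\in[0,1]$ such that, with $f_r=P'^{1/2}o_r$,
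$$P'=\sum_rf_rf_r^\dagger,\qquad Q=\sum_rt_r\,\bar f_rf_r^\dagger .$$
Consequently,
$$\sum_rt_r^2\|f_r\|^2=\|QP'^{-1/2}\|_2^2\le4s^6\sqrt b . \tag{11}$$

Let $\hat a_r=\sum_\alpha\overline{f_{r\alpha}}\,a_\alpha$. Operators on distinct copies commute, so a direct computation gives $[\hat a_r,\hat a_r^\dagger]\preceq(\|f_r\|^2/b)\,I$. Therefore
$$t_r\,\mathrm{Re}\langle\hat a_r^2\rangle\le\tfrac12\langle\hat a_r^\dagger\hat a_r\rangle+\tfrac12t_r^2\langle\hat a_r\hat a_r^\dagger\rangle\le\langle\hat a_r^\dagger\hat a_r\rangle+\frac{t_r^2\|f_r\|^2}{2b}.$$
Sum over $r$ and use (11). The two sums in (10) together contribute at most
$$b^{-1/2}\sum_\alpha\langle a_\alpha^\dagger a_\alpha\rangle+2s^6b^{-1/2}.$$
By convexity, $\sum_\alpha\langle a_\alpha^\dagger a_\alpha\rangle\le s\beta$. Substituting into (10) proves the upper bound. ∎
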